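\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\col}{col}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\cK}{\mathcal K}
\newcommand{\cN}{\mathcal N}
\newcommand{\B}{\mathbb B}

\title{Uniqueness of bidimensional linked matrix factorization\\ without linear independence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
BIDIFAC+ uses nuclear norm penalties to split a grid of linked matrices into low-rank modules. Its uniqueness theorem assumes that the loadings are linearly independent within every row set and the scores within every column set, so a single small cohort can put a fit outside its scope. We remove this assumption for almost all data. With distinct penalties, a module is uniquely determined once the fitted matrix is rank deficient on one of its row sets and one of its column sets. A second theorem covers the default penalties and allows all blocks to be small. We also show that, for all data, a minimizer satisfying the original assumption is the only minimizer if and only if none of its nonzero modules is redundant, and that no module is redundant under the default penalties. Some hypothesis is unavoidable: the default estimator can have infinitely many solutions on an open set of data.
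\end{abstract}

\section{Introduction}

Molecular studies often measure several platforms on several cohorts. The data then form a grid of matrices, and a pattern of variation may involve some of the platforms and some of the cohorts. The BIDIFAC+ method of \citet{LPH} estimates such patterns as low-rank modules, each supported on a submatrix of the grid. The modules are interpreted one at a time, so it matters whether the objective function determines them or only their sum.

Theorem 1 of \citet{LPH} addresses this question when the components of all modules are linearly independent inside each platform and each cohort. The total rank of the modules that involve a cohort then cannot exceed its sample size. This is a severe restriction. In Table 2 of that article, nine modules involve cholangiocarcinoma and their ranks sum to $194$, whereas the Cancer Genome Atlas has fewer than $60$ such cases.

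In this article we show that, when the data have a density, independence within blocks need not be assumed. For distinct penalties, each module needs spare dimensions in just one row set and one column set, whatever happens in the others (Theorem~\ref{t1}). For the default estimator, even this can be weakened to a condition that is compatible with arbitrarily small blocks (Theorem~\ref{t2}). Under the original assumption we obtain a necessary and sufficient condition that is valid for all data (Theorem~\ref{t3}). Throughout, uniqueness means uniqueness among \emph{all} minimizers.

\section{Formal framework and notation}

Let $X$ be a real $M\times N$ matrix, with row sets of sizes $M_1,\dots,M_I$ and column sets of sizes $N_1,\dots,N_J$. Write $X_{i\bullet}$ for the rows in row set $i$ and $X_{\bullet j}$ for the columns in column set $j$. They meet in \emph{block} $(i,j)$. We fix a family of $K$ distinct \emph{modules}. Module $k$ is given by a nonempty collection $R_k$ of row sets and a nonempty collection $C_k$ of column sets, with coordinate projections $P_k$ and $Q_k$. Put $Y_{[k]}=P_kYQ_k$ for any $M\times N$ matrix $Y$. The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$, and $|\cdot|$ is the Euclidean norm.

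Given penalties $\lambda_k>0$, a \emph{minimizer} is a solution $(S_k)_{k=1}^K$ of
\begin{equation}\label{obj}
\min\ \frac12\Big\|X-\sum_kS_k\Big\|_F^2+\sum_k\lambda_k\|S_k\|_*
\qquad\text{subject to } S_k=P_kS_kQ_k .
\end{equation}
The family is \emph{complete} if it contains all $(2^I-1)(2^J-1)$ modules. The \emph{default} penalties are $\lambda_k=\sqrt{m_k}+\sqrt{n_k}$, where module $k$ has $m_k$ rows and $n_k$ columns.

The \emph{fit} $\hat X=\sum_kS_k$ and the \emph{residual} $Z=X-\hat X$ are the same for all minimizers. The minimizers are therefore the decompositions of $\hat X$ with least penalty. From a compact SVD $S_k=\tilde UD\tilde V^T$ we form the \emph{loadings} $U_k=\tilde UD^{1/2}$ and \emph{scores} $V_k=\tilde VD^{1/2}$, so that
\[
S_k=U_kV_k^T,\qquad \|U_k\|_F^2=\|V_k\|_F^2=\|S_k\|_* .
\]
Their parts in row set $i$ and column set $j$ are $U_{ki}$ and $V_{kj}$.

``Almost every $X$'' refers to Lebesgue measure, with the sizes, family and penalties fixed. Such statements hold with probability one for any fixed signal plus noise with a density.

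\section{Existing uniqueness results}

For matrices linked in one dimension, JIVE \citep{JIVE} and SLIDE \citep{SLIDE} rely on orthogonality constraints. BIDIFAC \citep{PL} and BIDIFAC+ rely on the penalty. For the complete family with default penalties, Theorem 1 of \citet{LPH} states that a minimizer is identified by the following property.
\begin{quote}
(LI) For each $i$, the columns of the matrices $U_{ki}$ with $i\in R_k$ are jointly linearly independent. For each $j$, so are the columns of the matrices $V_{kj}$ with $j\in C_k$.
\end{quote}
\citet[Theorem 8]{Lock} states the same criterion for penalties that are weighted sums of singular values.

The proof in \citet{LPH} compares two minimizers that both satisfy (LI), and so does not exclude other minimizers. It also uses their Lemma 2, according to which matrices with additive nuclear norms share singular vectors. Two noncommuting positive semidefinite matrices contradict that lemma; the correct conclusion is a common polar factor \citep{HP}. Our proofs use neither the lemma nor the theorem.

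For general nuclear norm problems, \citet{HP} and \citet{FNP} characterize uniqueness by whether a cone attached to a solution meets a null space. \citet{OJV} treat the latent group lasso, which is the case $N=1$. These criteria test a given solution, whereas we ask when the test must succeed. Generic uniqueness theorems for convex programs \citep{DL,DIL} do not settle this. They would add a separate generic linear term for each $S_k$, while a change of $X$ in \eqref{obj} acts only through $\sum_kS_k$. Proposition~\ref{p3} shows that the difference is real.

\section{Uniqueness}

Proofs are given in the Appendix. We begin with quantities that all minimizers share.

\begin{prop}\label{p1}
A decomposition of $\hat X$ into modules is a minimizer if and only if, for all $i$ and $j$,
\begin{equation}\label{gram}
\sum_k\lambda_kU_{ki}U_{ki}^T=\hat X_{i\bullet}Z_{i\bullet}^T,\qquad
\sum_k\lambda_kV_{kj}V_{kj}^T=\hat X_{\bullet j}^TZ_{\bullet j}.
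\end{equation}
In particular, every minimizer has $\col(U_{ki})\subseteq\col(\hat X_{i\bullet})$ and $\col(V_{kj})\subseteq\col(\hat X_{\bullet j}^T)$.
\end{prop}

\subsection{Almost all data: one module at a time}

Call row set $i$ \emph{deficient} if $\rank(\hat X_{i\bullet})<M_i$, and column set $j$ deficient if $\rank(\hat X_{\bullet j})<N_j$. A block is deficient if its row set and column set both are. A module is \emph{anchored} if it contains a deficient block. Two modules are \emph{tied} if they have the same penalty and contain exactly the same deficient blocks; in particular, each module is tied with itself. None of these notions depends on the choice of minimizer.

\begin{theorem}\label{t1}
Fix any family of modules and any positive penalties. For almost every $X$ and every anchored module $k$, the sum of $S_l$ over the modules $l$ tied with $k$ is the same for all minimizers. In particular, if the penalties are distinct, every anchored module is uniquely determined.
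\end{theorem}

The theorem assumes nothing about the other row and column sets of module $k$, and it applies even if other modules are not unique.

\begin{cor}\label{c1}
For almost every $X$, the minimizer is unique in each of the following cases.
\begin{enumerate}
\item[(a)] Every block is deficient. This holds if $\rank(\hat X)$ is less than every $M_i$ and every $N_j$.
\item[(b)] The penalties are distinct, and the nonzero modules of some minimizer are all anchored.
\end{enumerate}
\end{cor}

The hypotheses can be verified by counting, since a row or column set is deficient whenever its size exceeds the total rank of the modules that involve it. Property (LI) needs the size to be at least this total in every row and column set. Case (b) needs the strict inequality in only one row set and one column set of each nonzero module.

The idea of the proof is that, at almost every $X$, a linear relation among loadings must survive all small changes of the data. Differentiating it in a suitable direction gives a relation among scores, and a second such step returns the original relation with its terms reweighted. A deficient block lets us deform these weights to $\lambda_k^{-2}$, which forces the relation to split according to the penalties.

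\subsection{Almost all data: small blocks}

The default penalties can have ties, and there may be no deficient block. To handle both, take one minimizer. Let $\cU\subseteq\mathbb R^M$ be the span of all its loadings and $\cV\subseteq\mathbb R^N$ the span of all its scores, and put
\[
\cU_k=\cU+\col(P_k),\qquad \cV_k=\cV+\col(Q_k).
\]
These spaces record the position of module $k$ modulo the fitted loadings and scores.

\begin{theorem}\label{t2}
Take the complete family, with penalties that increase strictly under inclusion of modules, such as the default penalties. For almost every $X$, any minimizer with the following two properties is the only minimizer.
\begin{enumerate}
\item Each nonzero module $k$ has $\cU_k\ne\cU$ and $\cV_k\ne\cV$.
\item For any two nonzero modules $k\neq l$, either $(\cU_k,\cV_k)\ne(\cU_l,\cV_l)$, or $\lambda_k\ne\lambda_l$ and the two modules share a deficient block.
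\end{enumerate}
Moreover, such a minimizer satisfies $\rank(\hat X)=\sum_k\rank(S_k)$.
\end{theorem}

Only the nonzero modules have to be checked, although the conclusion concerns all $(2^I-1)(2^J-1)$ modules.

\begin{cor}\label{c2}
In the setting of Theorem~\ref{t2}, for almost every $X$, a minimizer of total rank $r=\sum_k\rank(S_k)$ is unique in each of the following cases.
\begin{enumerate}
\item[(a)] Its nonzero modules are anchored, and no two of them are tied.
\item[(b)] Each nonzero module has more than $r$ rows and more than $r$ columns. Of any two nonzero modules, one has more than $r$ rows, or more than $r$ columns, that the other lacks.
\end{enumerate}
\end{cor}

Case (b) puts no lower bound on the size of any row set or column set.

\subsection{All data}

Extending a notion of \citet{OJV}, call module $k$ \emph{redundant} if every matrix $Y$ with $\|Y_{[l]}\|\le\lambda_l$ for all $l\ne k$ also has $\|Y_{[k]}\|\le\lambda_k$. This property does not involve the data.

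\begin{theorem}\label{t3}
Fix any family, any positive penalties and any $X$. A minimizer that satisfies (LI) is the only minimizer if and only if none of its nonzero modules is redundant. Under the default penalties no module is redundant.
\end{theorem}

Thus Theorem 1 of \citet{LPH} holds with no assumption on the competing minimizer, and we know exactly for which penalties this stronger form remains true.

\section{Examples}

The almost sure results reach beyond (LI) on open sets of data.

\begin{prop}\label{p2}
For every $n\ge2$ there are a grid and a nonempty open set of data on which, for the complete family with default penalties, the hypothesis of Corollary~\ref{c2}(a) holds while $n$ nonzero modules share a row set of size one.
\end{prop}

Their hypotheses, on the other hand, cannot simply be dropped.

\begin{prop}\label{p3}
Let $m\ge1$. In each case below there are a grid whose smallest row or column set has size $m$, and a nonempty open set of data on which the complete family has infinitely many minimizers.
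\begin{enumerate}
\item[(a)] The penalties are distinct and increase under inclusion, every row set is deficient, and $\rank(\hat X)=m$.
\item[(b)] The penalties are the default ones, $\rank(\hat X)=m+1$, and some minimizer has all its nonzero modules anchored.
\end{enumerate}
\end{prop}

By (a), anchoring needs both a deficient row set and a deficient column set, and the rank bound in Corollary~\ref{c1}(a) is best possible. By (b), ties cannot be ignored, and for the default penalties that rank bound could be raised by at most one.

\section{Discussion}

A small cohort or platform does not by itself make BIDIFAC+ ambiguous. With distinct penalties and data that have a density, the ambiguity is confined to modules that contain no deficient block. Distinct penalties can be obtained by an arbitrarily small change to the defaults, made before seeing the data. Since there are only finitely many families, Theorem~\ref{t1} also applies within a family selected from the data, provided each module keeps a fixed penalty.

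Some limits remain. The conditions of Theorem~\ref{t2} are sufficient but not necessary, and we do not know whether the identity $\rank(\hat X)=\sum_k\rank(S_k)$ alone implies uniqueness almost surely in that setting. Exact standardization of the rows places the data in a null set, so Theorems~\ref{t1} and~\ref{t2} then apply only after continuous noise, however small, is added. We have not checked their hypotheses on the pan-cancer fit of \citet{LPH}. Finally, the results concern uniqueness of the estimate and not its accuracy.

\appendix
\section{Proofs}

\subsection{Optimality conditions and proof of Proposition~\ref{p1}}

Let $\B=\{Y:\|Y_{[k]}\|\le\lambda_k\text{ for all }k\}$. Minimizers exist by coercivity. By the formula for the subdifferential of a norm, $(S_k)$ is a minimizer if and only if $Z=X-\sum_kS_k$ satisfies
\begin{equation}\label{kkt}
Z\in\B,\qquad \langle Z,S_k\rangle=\lambda_k\|S_k\|_*\quad\text{for all }k .
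\end{equation}
Then $Z$ maximizes $\langle\cdot,\hat X\rangle$ over $\B$, so $Z$ is the Euclidean projection of $X$ onto $\B$. Every matrix that can be decomposed into modules is the fit for some data: add to it a Lagrange multiplier for the constraint $\sum_kS_k=\hat X$ in the least penalty problem. Hence Theorem~\ref{t3} covers the formulation of \citet{LPH}, in which $\hat X$ is given.

For $Z\in\B$ define the positive semidefinite matrix and its kernel
\[
T_k(Z)=\begin{pmatrix}\lambda_kI&-Z_{[k]}\\-Z_{[k]}^T&\lambda_kI\end{pmatrix},
\qquad E_k(Z)=\ker T_k(Z).
\]
We omit the argument when it is the residual. Each $(u,v)\in E_k(Z)$ has $u=P_ku$, $v=Q_kv$ and $|u|=|v|$. For any pair with these three properties, the quadratic form of $T_k(Z)$ shows that
\begin{equation}\label{tight}
u^TZv\le\lambda_k|u|^2,\quad\text{with equality if and only if }(u,v)\in E_k(Z).
\end{equation}
So the equality in \eqref{kkt} places each pair of corresponding columns of $U_k$ and $V_k$ in $E_k(Z)$. Conversely, by the triangle inequality, that equality holds whenever $S_k$ is a sum of terms $uv^T$ with $(u,v)\in E_k(Z)$. Let $\cN(Z)$ be the convex cone generated by these terms over all $k$. The set of data with residual $Z$ is then $Z+\cN(Z)$.

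\begin{proof}[Proof of Proposition~\ref{p1}]
A minimizer has $Z_{i\bullet}V_k=\lambda_kU_{ki}$ for $i\in R_k$. Therefore
\[
\hat X_{i\bullet}Z_{i\bullet}^T=\sum_{k:\,i\in R_k}U_{ki}(Z_{i\bullet}V_k)^T=\sum_k\lambda_kU_{ki}U_{ki}^T,
\]
and likewise for columns. The inclusions follow because the summands are positive semidefinite. Conversely, summing the traces of the first identity in \eqref{gram} over $i$ shows that the penalty equals $\langle Z,\hat X\rangle$, which is its least value.
\end{proof}

\subsection{Proof of Theorem~\ref{t1} and Corollary~\ref{c1}}

A \emph{subgrid} is a collection of row sets and column sets, with coordinate projections $P$ and $Q$. Let $\cK$ be the set of modules that contain a block of the subgrid. A family of pairs $w_k=(u_k,v_k)\in E_k$, $k\in\cK$, is a \emph{row relation} if $P\sum u_k=0$, and a \emph{column relation} if $Q\sum v_k=0$. A vector $\phi\in\mathbb R^{\cK}$ is a \emph{multiplier} if $(w_k)\mapsto(\phi_kw_k)$ maps row relations to row relations and column relations to column relations.

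Multipliers include the constants and are closed under sums and entrywise products. By polynomial interpolation, the indicator of any common level set of a collection of multipliers is a multiplier. In other words, \emph{relations split}: a relation restricted to such a level set is again a relation.

We use the following facts \citep{vdD}. Sets and maps defined by first-order formulas in polynomial inequalities are semialgebraic. A semialgebraic set with empty interior is null. A semialgebraic map on an open set is $C^1$ on an open dense semialgebraic subset. A semialgebraic family of nonempty sets has a semialgebraic selection.

Regard $Z$ and $\hat X$ as functions of $X$. Call $X$ \emph{regular} if, on a neighborhood of $X$, these functions are $C^1$, their derivatives $DZ$ and $D\hat X$ have constant rank, and the spaces of row and column relations of every subgrid have constant dimension. By the facts above, the regular matrices form an open semialgebraic set with null complement. As $Z$ is the gradient of $\frac12\|X\|_F^2-\frac12\operatorname{dist}(X,\B)^2$, both derivatives are self-adjoint there.

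Lemma~\ref{l1} is a version of generic nondegeneracy \citep{BDL,DL}, proved here in the form we need. Lemmas~\ref{l2} and~\ref{l3} are the main steps.

\begin{lemma}\label{l1}
Let $X$ be regular.
\begin{enumerate}
\item[(a)] Every matrix orthogonal to $\cN(Z)$ lies in the range of $DZ$.
\item[(b)] If $Z'\in\B$ and $\langle Z',\hat X\rangle=\langle Z,\hat X\rangle$, then $E_k(Z)\subseteq E_k(Z')$ for all $k$.
\end{enumerate}
\end{lemma}

\begin{proof}
By the constant rank theorem, the fiber $F=Z+\cN(Z)$ is a $C^1$ submanifold near $X$, with tangent space $\ker DZ$. Since $F$ is convex, this tangent space contains $F-X$, and so it equals the span of $\cN(Z)$. Self-adjointness gives (a).

For (b), the linear function $\langle Z-Z',\cdot\rangle$ is nonnegative on $\cN(Z)$ by \eqref{tight}, and it is zero at $\hat X$. It is thus minimized over $F$ at $X$, and so it vanishes on the tangent space. Hence $u^TZ'v=\lambda_k|u|^2$ for all $(u,v)\in E_k(Z)$, and \eqref{tight} applies.
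\end{proof}

For a given subgrid, call $(a,b)\in\mathbb R^M\times\mathbb R^N$ \emph{admissible} if $a=Pa$, $b=Qb$, and $a^Tu=b^Tv=0$ for all $(u,v)\in E_k$ and $k\in\cK$. With $^+$ denoting the Moore--Penrose inverse, put
\[
\alpha_k=\begin{pmatrix}P_ka\\0\end{pmatrix}^TT_k^+\begin{pmatrix}P_ka\\0\end{pmatrix},\qquad
\beta_k=\begin{pmatrix}0\\Q_kb\end{pmatrix}^TT_k^+\begin{pmatrix}0\\Q_kb\end{pmatrix}.
\]

\begin{lemma}\label{l2}
If $X$ is regular and $(a,b)$ is admissible, then $(\alpha_k\beta_k)_{k\in\cK}$ is a multiplier. Its $k$th entry is nonzero if and only if $P_ka\ne0$ and $Q_kb\ne0$.
\end{lemma}

\begin{proof}
The vectors $(P_ka,0)$ and $(0,Q_kb)$ lie in $E_k^\perp$, on which $T_k^+$ is positive definite. This proves the second claim.

Let $(w_k)$ be a row relation. Take any $y=Qy$ and put $\Delta=ay^T$. Then $u^T\Delta v=0$ for all $(u,v)\in E_k$: by admissibility if $k\in\cK$, and by disjointness of supports otherwise. By Lemma~\ref{l1}(a) there is a line $X(t)$ through $X$ along which $\dot Z(0)=\Delta$.

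The row relations at $X(t)$ form the kernel of a $C^1$ matrix function of constant rank. So $(w_k)$ extends to a $C^1$ family of row relations $(w_k(t))$. Differentiating $T_k(Z(t))w_k(t)=0$ at zero gives
\[
T_k\dot w_k=(\Delta_{[k]}v_k,\ \Delta_{[k]}^Tu_k)=(y^Tv_k)\,(P_ka,0).
\]
Thus $\dot w_k$ differs from $(y^Tv_k)T_k^+(P_ka,0)$ by an element of $E_k$. Taking the inner product with $(P_ka,0)$, and using $\dot u_k=P_k\dot u_k$, we find $a^T\dot u_k=\alpha_ky^Tv_k$. Since $P\sum\dot u_k=0$ and $a=Pa$,
\[
y^T\sum_{k\in\cK}\alpha_kv_k=0 .
\]
As $y=Qy$ was arbitrary, $(\alpha_kw_k)$ is a column relation. By symmetry, multiplication by $(\beta_k)$ maps column relations to row relations. Composing the two maps in either order proves the lemma.
\end{proof}

\begin{lemma}\label{l3}
Let $X$ be regular, and let $(i,j)$ be a deficient block of the subgrid. Put $\phi_k=\lambda_k^{-2}$ if module $k$ contains $(i,j)$, and $\phi_k=0$ otherwise. Then $\phi$ is a multiplier.
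\end{lemma}

\begin{proof}
Choose unit vectors $a$ and $b$, supported on row set $i$ and column set $j$, with $a^T\hat X=0$ and $\hat Xb=0$. For $0\le s\le1$ let
\[
A_s=I-saa^T,\qquad B_s=I-sbb^T,\qquad Z_s=A_sZB_s .
\]
The contractions $A_s$ and $B_s$ commute with every $P_k$ and $Q_k$ respectively, and $A_s\hat XB_s=\hat X$. Hence $Z_s\in\B$ and $\langle Z_s,\hat X\rangle=\langle Z,\hat X\rangle$. Lemma~\ref{l1}(b) gives $E_k(Z)\subseteq E_k(Z_s)$. Since $a^TA_1=0$ and $B_1b=0$, the case $s=1$ shows that $(a,b)$ is admissible.

Conversely, if $s>0$ and $(u,v)\in E_k(Z_s)$ is nonzero, then
\[
\lambda_k|u||v|=(A_su)^TZ_{[k]}(B_sv)\le\lambda_k|A_su||B_sv| .
\]
This forces $a^Tu=b^Tv=0$, and then $(u,v)\in E_k(Z)$ by \eqref{tight}. So $E_k(Z_s)=E_k(Z)$ for all $s\in[0,1]$. If $\Pi_k$ is the orthogonal projection onto this space, then
\[
T_k(Z_s)^+=(T_k(Z_s)+\Pi_k)^{-1}-\Pi_k
\]
is a rational function of $s$ with no pole in $[0,1]$. The same is true of $\theta_k(s)=\alpha_k\beta_k$ computed at $Z_s$.

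The data $\hat X+Z_s$ have residual $Z_s$, because $\hat X\in\cN(Z)=\cN(Z_s)$. They have the same relations as $X$, and they are regular for small $s$. By Lemma~\ref{l2}, $\theta(s)$ lies in the fixed linear space of multipliers for small $s$. By rationality, so does $\theta(1)$.

If module $k$ contains $(i,j)$, then $(a,0)$ and $(0,b)$ are eigenvectors of $T_k(Z_1)$ with eigenvalue $\lambda_k$, so $\theta_k(1)=\lambda_k^{-2}$. Otherwise $P_ka=0$ or $Q_kb=0$, so $\theta_k(1)=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t1}]
Let $X$ be regular, and take the whole grid as the subgrid. The modules tied with a given anchored module form a common level set $\mathcal T$ of the multipliers in Lemma~\ref{l3}. Let $(S_k)$ and $(S_k')$ be minimizers and let $y\in\mathbb R^N$. Each $u_k=(S_k-S_k')y$ is a combination of loadings of the two minimizers in module $k$, so it is the first component of a pair in $E_k$. Since $\sum_ku_k=0$, these pairs form a row relation. Splitting it gives $\sum_{k\in\mathcal T}(S_k-S_k')y=0$, and $y$ was arbitrary.
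\end{proof}

\begin{proof}[Proof of Corollary~\ref{c1}]
In (a), every module is anchored and no two are tied. In (b), every minimizer agrees with the given one on its nonzero modules. These account for the whole penalty, so all other modules vanish.
\end{proof}

\subsection{Proof of Theorem~\ref{t2} and Corollary~\ref{c2}}

Lemma~\ref{l4} transfers information from one minimizer to all the spaces $E_k$. It adapts the idea of \citet{TT} that the local behavior of the lasso fit determines its active subspace.

\begin{lemma}\label{l4}
For almost every $X$, every minimizer has the following property. If $a\in\cU^\perp$, $b\in\cV^\perp$ and $(u,v)\in E_k$ for some $k$, then $(b^Tv)P_ka=0$ and $(a^Tu)Q_kb=0$.
\end{lemma}

\begin{proof}
We first show that, for almost every regular $X$, we have $D\hat X[ab^T]=0$ for every minimizer and all such $a,b$. The set where this fails is semialgebraic. If it is not null, it contains an open set on which an offending minimizer can be chosen as a $C^1$ function of $X$, with each $S_k$ of constant rank.

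Along any line through a point of this open set, extend $b$ to a $C^1$ vector $b_k(t)$ in the kernel of $S_k(t)$. Differentiating, and using $a^TS_k=0$, gives $a^T\dot S_kb=0$. Summing over $k$ shows that $ab^T$ is orthogonal to the range of $D\hat X$. By self-adjointness it lies in the kernel, a contradiction.

Now the constant rank theorem gives a curve $X(t)$ through $X$ with velocity $ab^T$ and constant fit $\hat X$. Its residuals $Z(t)$ have velocity $ab^T$, and all of them maximize $\langle\cdot,\hat X\rangle$ over $\B$. By Lemma~\ref{l1}(b), $T_k(Z(t))(u,v)=0$. Differentiating at zero proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t2}]
Let $X$ be regular and as in Lemma~\ref{l4}. Call the nonzero modules of the given minimizer \emph{active}. If there are none, the least penalty is zero and the result is clear.

\emph{Step 1: supports.} Let $(u,v)\in E_k$ be nonzero. Let $h$ be the module formed by the row sets on which $u$ is nonzero and the column sets on which $v$ is nonzero. Then $h$ is contained in $k$, and $\lambda_k|u|^2=u^TZv\le\lambda_h|u|^2$. Strict monotonicity gives $h=k$. Thus $u$ determines $R_k$ and $v$ determines $C_k$.

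\emph{Step 2: separating active modules.} Form a subgrid from the row sets on which some $a\in\cU^\perp$ is nonzero and the column sets on which some $b\in\cV^\perp$ is nonzero. Note that
\[
\cU_k^\perp=\{a\in\cU^\perp:P_ka=0\},\qquad \cV_k^\perp=\{b\in\cV^\perp:Q_kb=0\}.
\]
So property 1 puts every active module in $\cK$. By Proposition~\ref{p1}, every deficient block lies in the subgrid. By Lemma~\ref{l4}, each $(u,v)\in E_k$ with $k\in\cK$ has $u\in\cU$ and $v\in\cV$. Hence every pair in $\cU^\perp\times\cV^\perp$ is admissible.

Partition $\cK$ into the common level sets of all multipliers, and let $k\ne l$ be active. If $\cU_k\ne\cU_l$, choose $a\in\cU^\perp$ with exactly one of $P_ka$, $P_la$ zero. Choose $b\in\cV^\perp$ with both $Q_kb$ and $Q_lb$ nonzero, which is possible because a vector space is not the union of two proper subspaces. Lemma~\ref{l2} then separates $k$ from $l$. The case $\cV_k\ne\cV_l$ is symmetric, and in the remaining case of property 2 Lemma~\ref{l3} separates them. So each part contains at most one active module.

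\emph{Step 3: the subgrid is the whole grid.} Let $e$ be supported on a row set outside the subgrid. It is orthogonal to $\cU^\perp$, so $e=\sum U_kc_k$, summed over active $k$. As $Pe=0$, the pairs $(U_kc_k,V_kc_k)$, with zeros for the other modules, form a row relation. Splitting gives $PU_kc_k=0$ for each $k$. Module $k$ meets the subgrid, so Step 1 gives $U_kc_k=0$. Hence $e=0$, and there is no such row set. The same holds for column sets.

\emph{Step 4: inactive modules.} Let $(u,v)\in E_l$ be nonzero. By Steps 2 and 3, $u=\sum U_kc_k$ and $v=\sum V_kd_k$, summed over active $k$. These equations define a row relation and a column relation. Restrict both to the part containing $l$. This part must contain an active module $k$, and $u=U_kc_k$, $v=V_kd_k$. Step 1 now gives $R_l=R_k$ and $C_l=C_k$, so $l=k$. Thus $E_l=\{0\}$ for every inactive $l$.

Each part therefore contains at most one module with $E_k\neq\{0\}$, and by splitting every relation is zero. Applying this to the relation in the proof of Theorem~\ref{t1} gives uniqueness. It also shows that $[U_1\cdots U_K]$ and $[V_1\cdots V_K]$ have full column rank, which gives the rank identity.
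\end{proof}

\begin{proof}[Proof of Corollary~\ref{c2}]
By Proposition~\ref{p1}, each deficient row set supports a nonzero vector in $\cU^\perp$, and likewise for columns. In (a) this gives property 1. If two active modules have different deficient blocks, one has a deficient row or column set that the other lacks, so $(\cU_k,\cV_k)\ne(\cU_l,\cV_l)$. Otherwise they share a deficient block and have different penalties.

In (b), any set of more than $r$ rows supports a nonzero vector in $\cU^\perp$, since $\dim\cU\le r$. The same holds for columns, and both properties follow.
\end{proof}

\subsection{Proof of Theorem~\ref{t3}}

\begin{proof}
\emph{Necessity.} Deleting a redundant module $k$ leaves $\B$ unchanged. By \eqref{kkt}, a minimizer for the reduced family is then a minimizer for the original family with $S_k=0$.

\emph{Sufficiency.} Let $(S_k)$ satisfy (LI), and let $(S_k')$ be any minimizer, with factors $U_k',V_k'$. Fix $k$ with $S_k\ne0$. As $k$ is not redundant, scaling gives a matrix $Y$ with
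\begin{equation}\label{strict}
\|Y_{[k]}\|=\lambda_k,\qquad \|Y_{[l]}\|<\lambda_l\quad(l\ne k).
\end{equation}
Let $p,q$ be leading unit singular vectors of $Y_{[k]}$. Small rotations of the rows and columns of module $k$ preserve \eqref{strict}. We may therefore assume that the parts $p_i$ ($i\in R_k$) and $q_j$ ($j\in C_k$) are all nonzero.

Fix a column index $\rho$ of $U_k$. For $i\in R_k$ and $j\in C_k$, (LI) provides vectors $x_i$ and $y_j$ with
\[
x_i^TU_{ki}=y_j^TV_{kj}=e_\rho^T,\qquad x_i^TU_{li}=0,\quad y_j^TV_{lj}=0\quad(l\ne k).
\]
Then $x_i^T\hat X_{ij}y_j=1$, and Proposition~\ref{p1} gives
\begin{equation}\label{dual}
\sum_l\lambda_l|U_{li}'^Tx_i|^2=\sum_l\lambda_l|V_{lj}'^Ty_j|^2=\lambda_k .
\end{equation}
Let $G$ and $H$ be block diagonal, with blocks $p_ix_i^T$ ($i\in R_k$) and $q_jy_j^T$ ($j\in C_k$) and zeros elsewhere. Then $G\hat XH^T=pq^T$. Put $t_l=\frac12(\|GU_l'\|_F^2+\|HV_l'\|_F^2)$. By \eqref{dual},
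\[
\lambda_k=p^TYq=\sum_l\langle Y_{[l]},GU_l'(HV_l')^T\rangle
\le\sum_l\|Y_{[l]}\|\,t_l\le\sum_l\lambda_lt_l=\lambda_k .
\]
So $t_l=0$ for $l\ne k$, that is, $U_{li}'^Tx_i=0$ and $V_{lj}'^Ty_j=0$. By \eqref{dual}, $U_{ki}'^Tx_i$ and $V_{kj}'^Ty_j$ are unit vectors. Their inner product is $x_i^T\hat X_{ij}y_j=1$, so they all equal a single vector $g_\rho$.

Applying \eqref{gram} to $x_i$ and $y_j$ now gives $U_ke_\rho=U_k'g_\rho$ and $V_ke_\rho=V_k'g_\rho$. Let $O$ have columns $g_\rho$, so that $U_k=U_k'O$ and $V_k=V_k'O$. Then $g_\rho^TO=x_i^TU_{ki}'O=x_i^TU_{ki}=e_\rho^T$, so $O^TO=I$. Consequently
\[
\|S_k\|_*=\|U_k'O\|_F^2\le\|U_k'\|_F^2=\|S_k'\|_* .
\]
Equality implies $U_k'=U_k'OO^T$, and hence $S_k'=S_k$. The two total penalties agree, so equality holds for every $k$ with $S_k\ne0$, and $S_l'=0$ for all other $l$.

\emph{Default penalties.} Let $Y=\lambda_kpq^T$, where $p$ and $q$ are unit vectors that are constant on the rows and columns of module $k$ and zero elsewhere. Suppose module $l\ne k$ contains a fraction $\sigma$ of those rows and a fraction $\tau$ of those columns. Then
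\[
\|Y_{[l]}\|=\lambda_k\sqrt{\sigma\tau}\le\sqrt{\sigma m_k}+\sqrt{\tau n_k}\le\lambda_l .
\]
Equality in the last step requires $l$ to be contained in $k$, so that $\sigma,\tau>0$. Equality in the middle step then requires $\sigma=\tau=1$, which is impossible for $l\ne k$. Thus $Y$ satisfies \eqref{strict}, and a slightly larger multiple of $Y$ shows that $k$ is not redundant.
\end{proof}

\subsection{Proof of Proposition~\ref{p2}}

\begin{proof}
Take a row set $0$ of size one, and row sets and column sets $1,\dots,n$ of size nine. For $k\le n$, let module $k$ have $R_k=\{0,k\}$ and $C_k=\{k\}$. Its penalty is $\lambda=\sqrt{10}+3$, and $\lambda^2<40$. Let $Z=\lambda\sum_{k\le n}p_kq_k^T$, with $p_k,q_k$ the constant unit vectors of module $k$. Then $\|Z_{[k]}\|=\lambda$.

Let $l$ be any other module, with $c$ column sets. If $c=1$, the last part of the preceding proof gives $\|Z_{[l]}\|<\lambda_l$. Suppose $c\ge2$. The $q_k$ are orthonormal, so $\|Z_{[l]}\|^2$ is $\lambda^2$ times the norm of the Gram matrix of $(P_lp_k)_{k\in C_l}$. If $R_l=\{0\}$, this gives $\|Z_{[l]}\|^2<4c<\lambda_l^2$. Otherwise it gives
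\[
\|Z_{[l]}\|^2<4(9+c)<9(1+\sqrt c)^2\le\lambda_l^2 .
\]

Hence $X=2Z$ has residual $Z$ and fit $Z$. By continuity of the residual, all nearby data have $\dim E_k\le1$ for $k\le n$ and $E_l=\{0\}$ otherwise. Block $(k,k)$ of the fit stays nonzero, so each of the $n$ modules has rank one. That block is deficient and belongs to no other nonzero module.
\end{proof}

\subsection{Proof of Proposition~\ref{p3}}

\begin{proof}
(a) Take $J=1$, $N=m$, and two row sets of size $m+1$. Give the individual modules penalties $\lambda_1=3$ and $\lambda_2=4$, and the joint module penalty $5$. Consider the open set on which all singular values of $X_{i\bullet}$ exceed $\lambda_i$, and write $X_{i\bullet}=O_iW_i$ in polar form. Put $Z_{i\bullet}=\lambda_iO_i$. Then $Z^TZ=25I$, so $Z\in\B$. For every small $t\ge0$, the joint module $tZ$ and the individual modules $O_i(W_i-(1+t)\lambda_iI)$ satisfy \eqref{kkt}. The fit has rank $m$.

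(b) Let $d=m+1$ and $n=d(d+1)/2+1$. Take $J=1$, a row set $0$ of size $m+2$, and row sets $1,\dots,n$ of size $m$. Choose pairwise nonparallel vectors $\xi_1,\dots,\xi_n\in\mathbb R^d$ such that the matrices $\xi_i\xi_i^T$ span the symmetric $d\times d$ matrices. Choose an $M\times d$ matrix $U$ whose part in row set $0$ has rank $d$, and whose part in row set $i\ge1$ has kernel spanned by $\xi_i$. After a change of basis in $\mathbb R^d$ we may assume $U^TU=I$.

For $1\le i\le n$, let module $i$ consist of all row sets except $i$. These modules have the common penalty $\lambda=\sqrt{M-m}+\sqrt N$, and the global module has a larger one. Every other module $l$ omits row set $0$ or two of the others. The omitted rows of $U$ then have rank $d$, so $\|P_lU\|<1$. As $\lambda_l/\lambda\to1$ when $N\to\infty$, we can fix $N>d$ with $\lambda\|P_lU\|<\lambda_l$ for all these $l$.

Let $V$ be $N\times d$ with $V^TV=I$, let $L=\sum_i\xi_i\xi_i^T$, and let $X$ be any matrix close to $U(\lambda I+L)V^T$. Exactly $d$ singular values of $X$ exceed $\lambda$. Soft-thresholding them at $\lambda$ gives a matrix $U'L'V'^T$, where $U'$ and $V'$ have orthonormal columns and $L'$ is positive definite. By continuity of the leading singular subspaces and their polar factor, we can take $(U',L',V')$ close to $(U,L,V)$. The matrix $Z=X-U'L'V'^T$ is close to $\lambda UV^T$ and satisfies $\|Z\|=\lambda$ and $ZV'=\lambda U'$. Hence $Z\in\B$.

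The part of $U'$ in row set $i\ge1$ is $m\times(m+1)$ of rank $m$, so it has a null vector $\xi_i'$ close to $\xi_i$. The linear map $t\mapsto\sum_it_i\xi_i'\xi_i'^T$ is still onto the symmetric matrices, and its kernel has dimension one. Therefore $\sum_it_i\xi_i'\xi_i'^T=L'$ has a segment of positive solutions near $(1,\dots,1)$. For each of them, the matrices
\[
S_i=t_i\,(U'\xi_i')(V'\xi_i')^T,\qquad i=1,\dots,n,
\]
are supported on their modules, sum to $X-Z$, and satisfy \eqref{kkt}. The fit has rank $m+1$, and each of these modules contains the deficient block $(0,1)$.
\end{proof}

\end{document}
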